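# A short proof of the minimal time formula for discrete crowds with a localized vector field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finitely many indistinguishable, non-interacting agents at distinct positions. They are carried by a bounded autonomous Lipschitz field, which a control may modify on a fixed open set. Duprez, Morancey and Rossi computed the threshold time for exact controllability when this set is convex, and is reached forward from every initial point and backward from every target. We give a short proof of their theorem that needs no optimal assignment: the control comes from counting and sorting. One more paragraph covers any open connected control set. We also deduce their theorem on approximate controllability, with a necessary correction at the threshold itself.

## I. Introduction

In pedestrian and traffic models, one can usually act on a crowd in only part of the space that it occupies. A basic model of this situation is

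$$\dot x_i(t)=v(x_i(t))+\mathbf 1_\omega(x_i(t))\,u(x_i(t),t),\qquad x_i(0)=x_i^0,\qquad i=1,\dots,n. \tag{1}$$

Here $v:\mathbb R^d\to\mathbb R^d$ is bounded and Lipschitz, $d\ge1$, and the control region $\omega\subset\mathbb R^d$ is nonempty, open and connected. The agents must reach $n$ given targets, in any order. Since they all obey the same vector field, two of them can never be at the same place at the same time. This is the main difficulty in building a control.

Duprez, Morancey and Rossi found the minimal time for convex $\omega$ in [1, Theorem 2.1]. Their proof selects space-time points at which agents are taken over and released by the control. It minimizes the total length of a matching between these points over the bistochastic matrices, and obtains a permutation from the Krein–Milman theorem. An exchange argument is used to rule out crossings. A second, iterated exchange argument turns a minimum over permutations into an explicit formula. In [2, Theorem 1.2], the same authors treat bounded connected $\omega$, starting again from this assignment argument. We know of no other proof.

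Our construction never decides which agent goes to which target. We use a compact set $K\subset\omega$ as a waiting room, and cut time at each arrival and departure. Between two cuts, the waiting agents stay in $K$ and the others move freely outside $K$, so the two groups cannot collide. Free agents cannot collide with each other, by uniqueness for the flow of $v$. It remains to rearrange points inside $K$ over a *common* time interval, and for convex $K$ sorting does this. In the converse direction, the pigeonhole principle replaces the second exchange argument.

**Remark 1.1.** Several ingredients are borrowed, although everything is proved below from basic facts on ordinary differential equations.

- From [1] we keep the use of cut-off functions to realize disjoint paths, the one-agent bound (4), the use of the slowest agent or target at small times, and the perturbation of targets for approximate control.
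- The interpretation of the minimal time as a condition on the supply of agents in $\omega$ is emphasized in [2].
- Ordering a configuration lexicographically is classical in the study of configuration spaces [3].
- The sliding argument of Section III-C is standard for unlabeled pebbles on a graph; see e.g. [4] for the use of pebble motion in robotics.

Section II states the results and Section III proves them. Section IV summarizes the construction as an algorithm and runs it on an example.

## II. Main results

Controls are required to satisfy the following condition.

**Condition 1 (Carathéodory condition).** The field $\mathbf 1_\omega u$ is bounded, measurable in $t$ and Lipschitz in $x$.

As usual, the Lipschitz constant is understood to be locally integrable in time, so that trajectories neither split nor merge, as in [1]. Our negative results use only this uniqueness property. The controls that we build are Lipschitz in $x$ uniformly in $t$.

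**Definition 1.** A configuration $X=\{x_1,\dots,x_n\}$ is *disjoint* if its $n$ points are distinct. System (1) is *exactly controllable* from $X^0$ to $X^1$ at time $T$ if some control gives $X(T)=X^1$, where $X(T):=\{x_1(T),\dots,x_n(T)\}$.

Let $(\Phi_t)_{t\in\mathbb R}$ be the flow of $v$. Its trajectories are called *free*. With $\inf\varnothing=+\infty$, set

$$\begin{aligned}
t^0(x)&:=\inf\{t\ge0:\Phi_t(x)\in\omega\},\\
t^1(x)&:=\inf\{t\ge0:\Phi_{-t}(x)\in\omega\},\\
\bar t^1(x)&:=\inf\{t\ge0:\Phi_{-t}(x)\in\overline\omega\}.
\end{aligned}$$

For $X^0=\{x_1^0,\dots,x_n^0\}$ and $X^1=\{x_1^1,\dots,x_n^1\}$, write $t_i^0:=t^0(x_i^0)$, $t_i^1:=t^1(x_i^1)$ and $\bar t_i^1:=\bar t^1(x_i^1)$.

**Condition 2 (Geometric condition).** All the times $t_i^0$ and $t_i^1$ are finite.

The main theorem contains [1, Theorem 2.1] and [2, Theorem 1.2].

**Theorem 2.1.** *Let $X^0,X^1$ be disjoint configurations satisfying Condition 2, labeled so that $t_1^0\le\dots\le t_n^0$ and $t_1^1\ge\dots\ge t_n^1$. Set*

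$$M_e:=\max_i\,(t_i^0+t_i^1),\qquad M_e^*:=\max_i\max\{t_i^0,t_i^1\}.$$

*Then exact controllability of (1) from $X^0$ to $X^1$*

*(i) holds at every time $T>M_e$;*

*(ii) fails at every time $T\in(M_e^*,M_e]$;*

*(iii) holds at no more than $n$ times $T\in[0,M_e^*]$.*

**Definition 2.** System (1) is *approximately controllable* from $X^0$ to $X^1$ at time $T$ if controls can make $\min_\sigma\frac1n\sum_i|x_i(T)-x^1_{\sigma(i)}|$ arbitrarily small. Here $\sigma$ ranges over the permutations of $\{1,\dots,n\}$.

**Theorem 2.2.** *Let $X^0,X^1$ be disjoint configurations satisfying Condition 2, labeled so that $t_1^0\le\dots\le t_n^0$ and $\bar t_1^1\ge\dots\ge\bar t_n^1$. Set*

$$M_a:=\max_i\,(t_i^0+\bar t_i^1),\qquad M_a^*:=\max_i\max\{t_i^0,\bar t_i^1\}.$$

*Then approximate controllability of (1) from $X^0$ to $X^1$*

*(i) holds at every time $T>M_a$, and also at $T=M_a$ if $M_a>M_a^*$;*

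*(ii) fails at every time $T\in(M_a^*,M_a)$;*

*(iii) holds at no more than $n+1$ times $T\in[0,M_a^*]$.*

**Remark 2.1.** In [1, Theorem 2.2] and [2, Theorem 1.3], Item (ii) is stated on $(M_a^*,M_a]$. By Item (i), the right endpoint has to be removed. For instance, take $d=1$, $v=1$, $\omega=(0,1)$, $X^0=\{-1\}$ and $X^1=\{2\}$, so that $M_a^*=1$ and $M_a=2$. By Theorem 2.1, every point $2-\varepsilon$ with $0<\varepsilon<1$ can be reached exactly at time $2$. The value of the threshold is not affected.

## III. Proofs of main results

### A. Minimal time for exact controllability

We begin with the waiting room. Two curves *collide* if they take the same value at the same time.

**Lemma 1.** *Every finite set $S\subset\omega$ lies in an infinite compact set $K\subset\omega$ with the following property. For any two $m$-point sets $A,B\subset K$ and any $s<s'$, there are $m$ piecewise affine paths $[s,s']\to K$ that lead from $A$ to $B$ without collision.*

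*Proof for convex $\omega$.* Add a point to $S$ if necessary so that $|S|\ge2$, and let $K$ be its convex hull. List $A=\{p_1,\dots,p_m\}$ and $B=\{q_1,\dots,q_m\}$ in increasing lexicographic order, and go from $p_k$ to $q_k$ at constant velocity. For $k<l$, both $p_l-p_k$ and $q_l-q_k$ have a positive first nonzero coordinate. The same is then true of each of their convex combinations, so paths $k$ and $l$ do not collide. ∎

This covers the setting of [1]. Connected $\omega$ is treated in Section III-C; the shape of $\omega$ plays no other role.

**Proposition 1.** *Let $X^0,X^1$ be disjoint configurations, labeled in any way. If $t_i^0+t_i^1<T$ for all $i$, then (1) is exactly controllable from $X^0$ to $X^1$ at time $T$.*

*Proof.* **Step 1: intermediate configurations.** Consider the free curves

$$\alpha_i(t):=\Phi_t(x_i^0),\qquad \beta_i(t):=\Phi_{t-T}(x_i^1).$$

By hypothesis, there are times $0\le a_i<b_i\le T$ with $\alpha_i(a_i),\beta_i(b_i)\in\omega$. Let $K$ be given by Lemma 1 for all these points. Now decrease $a_i$ to the *first* time in $[0,T]$ at which $\alpha_i$ is in $K$, and increase $b_i$ to the *last* time in $[0,T]$ at which $\beta_i$ is in $K$.

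We still have $a_i<b_i$. Hence, for $t\in[0,T]$, each index $i$ contributes at most one point to

$$\{\alpha_i(t):t\le a_i\}\cup\{\beta_i(t):t\ge b_i\}. \tag{2}$$

Complete this set to an $n$-point set $Z(t)$ by adding arbitrary points of $K$. Then $Z(0)=X^0$ and $Z(T)=X^1$. Since controls can be concatenated, it suffices to steer $Z(s)$ to $Z(s')$ on $[s,s']$ whenever $s<s'$ are consecutive elements of $\{0,T,a_1,b_1,\dots,a_n,b_n\}$.

**Step 2: paths on $[s,s']$.** Consider the set of curves

$$F:=\{\alpha_i:a_i\ge s'\}\cup\{\beta_i:b_i\le s\},$$

and let $F(t)$ be the set of their positions at time $t$. These curves avoid $K$ on $(s,s')$. Distinct free curves never collide, so $|F(s)|=|F(s')|$.

By (2), $F(s)\subset Z(s)$. Every other point of $Z(s)$ lies in $K$, since it is either an added point or a point $\alpha_i(s)$ with $a_i=s$. Likewise $F(s')\subset Z(s')$, and every other point of $Z(s')$ is an added point or a point $\beta_i(s')$ with $b_i=s'$. Thus

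$$A:=Z(s)\setminus F(s),\qquad B:=Z(s')\setminus F(s')$$

are subsets of $K$ of the same size. Join them by the paths $y_1,\dots,y_m$ of Lemma 1.

These paths do not collide with the curves of $F$. On $(s,s')$ this holds because they stay in $K$, and at $s$ and $s'$ it holds by the definition of $A$ and $B$. Together with $F$, they form $n$ curves leading from $Z(s)$ to $Z(s')$ without collision.

**Step 3: the control.** By compactness, there is $r>0$ such that these $n$ curves stay at mutual distance at least $r$ on $[s,s']$, and the $r$-neighborhood of $K$ lies in $\omega$. For $t\in[s,s')$, put

$$u(x,t):=\sum_{k=1}^m\max\Big\{0,\,1-\frac{|x-y_k(t)|}{r}\Big\}\,\big(\dot y_k(t)-v(y_k(t))\big),$$

with right derivatives at corners. This field vanishes outside $\omega$ and satisfies Condition 1. It equals $\dot y_k-v(y_k)$ along $y_k$, and zero along the curves of $F$. So all $n$ curves are controlled trajectories. ∎

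*Proof of Theorem 2.1.* **Item (i)** is Proposition 1.

**Item (ii).** A free arc that avoids $\omega$ solves the controlled equation for every control. By uniqueness, any controlled trajectory $x$ therefore satisfies, for $t\in[0,T]$,

$$\begin{aligned}x(t)&=\Phi_t(x(0))&&\text{if }t\le t^0(x(0)),\\ x(T-t)&=\Phi_{-t}(x(T))&&\text{if }t\le t^1(x(T)).\end{aligned}\tag{3}$$

Suppose that $T>t^0(x(0))$. Then $x$ visits $\omega$ during $[0,T]$: otherwise it would be free, and the free trajectory from $x(0)$ does visit $\omega$. The visiting times form a nonempty relatively open subset of $[0,T]$. By (3), they lie in $[t^0(x(0)),\,T-t^1(x(T))]$. Hence

$$t^0(x(0))+t^1(x(T))<T. \tag{4}$$

Now let $T>M_e^*$, and suppose that a control gives $x_i(T)=x^1_{\sigma(i)}$ for a permutation $\sigma$. Fix $k$. The $n-k+1$ numbers $\sigma(k),\dots,\sigma(n)$ cannot all exceed $k$, so some $i\ge k$ has $\sigma(i)\le k$. By the ordering and (4),

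$$t_k^0+t_k^1\le t_i^0+t^1_{\sigma(i)}<T. \tag{5}$$

Thus $T>M_e$.

**Item (iii).** Suppose that $M_e^*=t_j^0$. By (3), exact controllability at a time $T\le M_e^*$ forces $\Phi_T(x_j^0)\in X^1$. The map $t\mapsto\Phi_t(x_j^0)$ is injective on $[0,t_j^0]$. Indeed, equal values at $s<s'\le t_j^0$ would make the orbit periodic and equal to the image of $[s,s')$, which avoids $\omega$, contrary to Condition 2. So at most $n$ times $T$ are possible.

If $M_e^*=t_j^1$, the same argument applies to the condition $\Phi_{-T}(x_j^1)\in X^0$. ∎

**Remark 3.1.** No general position argument is needed above, because the paths of Lemma 1 share one time interval. With different intervals, a matching of minimal length can have collisions. For example, take $d=1$, starting points $(x,t)=(1,1),(2,2)$, and end points $(7,7),(8,8)$. Both straight-line matchings collide throughout $[2,7]$. The assignment method thus requires some further care in selecting these points.

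### B. Minimal time for approximate controllability

*Proof of Theorem 2.2.* **Item (i).** In both cases, $T\ge M_a$ and $T>M_a^*$. We have $\Phi_{-\bar t_i^1}(x_i^1)\in\overline\omega$, and the flow consists of homeomorphisms. So there are distinct points $z_i$, arbitrarily close to the $x_i^1$, with $\Phi_{-\bar t_i^1}(z_i)\in\omega$.

If $\bar t_i^1>0$, then $t^1(z_i)<\bar t_i^1$ because $\omega$ is open. If $\bar t_i^1=0$, then $t^1(z_i)=0$, while $t_i^0\le M_a^*<T$. In either case $t_i^0+t^1(z_i)<T$. Proposition 1 therefore steers $X^0$ to $\{z_1,\dots,z_n\}$ at time $T$.

For the other two items, note that $\bar t^1$ is lower semicontinuous. Indeed, if $z_\ell\to z$ and $\Phi_{-\tau_\ell}(z_\ell)\in\overline\omega$ with $\tau_\ell\in[0,c]$, then any limit point $\tau$ of $(\tau_\ell)$ satisfies $\Phi_{-\tau}(z)\in\overline\omega$.

Assume approximate controllability at time $T$. As there are finitely many permutations, there are a permutation $\sigma$ and a sequence of controls whose trajectories satisfy $x_i^\ell(T)\to x^1_{\sigma(i)}$ for all $i$, as $\ell\to\infty$.

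**Item (ii).** If $T>M_a^*$, then (4) and $\bar t^1\le t^1$ give $t_i^0+\bar t^1(x_i^\ell(T))<T$. Lower semicontinuity yields $t_i^0+\bar t^1_{\sigma(i)}\le T$. The pigeonhole argument of (5) then gives $M_a\le T$.

**Item (iii).** Let $T<M_a^*$. If $M_a^*=t_j^0$, then $x_j^\ell(T)=\Phi_T(x_j^0)$ by (3), so $\Phi_T(x_j^0)\in X^1$.

If $M_a^*=\bar t_j^1$, let $i=\sigma^{-1}(j)$. For large $\ell$, lower semicontinuity gives $t^1(x_i^\ell(T))\ge\bar t^1(x_i^\ell(T))>T$. Then $\Phi_{-T}(x_i^\ell(T))=x_i^0$ by (3), and in the limit $\Phi_{-T}(x_j^1)\in X^0$.

In either case, the injectivity proved in Theorem 2.1(iii) leaves at most $n$ values of $T$. The endpoint $M_a^*$ adds at most one. ∎

### C. Connected control regions

*Proof of Lemma 1 for connected $\omega$.* Again assume $|S|\ge2$. Since $\omega$ is open and connected, $S$ lies in a connected finite union of segments $K\subset\omega$. After subdivision, $K$ is a connected finite graph, so any two of its points are joined by a simple polygonal arc in $K$.

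We argue by induction on $|A\setminus B|$. If $A=B$, use constant paths. Otherwise take such an arc from some $p\in A\setminus B$ to some $q\in B\setminus A$. Let $p=p_1,\dots,p_h$ be the points of $A$ on this arc, in order, and set $p_{h+1}:=q$.

For $k=h,h-1,\dots,1$ in turn, slide the point at $p_k$ along the arc to the vacant position $p_{k+1}$, keeping all other points at rest. No collision occurs, and $A$ becomes $(A\setminus\{p\})\cup\{q\}$. Apply the induction hypothesis to this set, and rescale time to $[s,s']$. ∎

## IV. Algorithm and example

For convex $\omega$ and $T>M_e$, the proof gives the following procedure. Any infinite compact convex subset of $\omega$ containing the selected points can serve as $K$.

**Algorithm 1 (exact control).**

1. Label the configurations as in Theorem 2.1, choose $K$, and compute the times $a_i,b_i$.
2. At these times and at $0$ and $T$, complete (2) to $n$ points by adding points of $K$.
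3. On each of the at most $2n+1$ resulting intervals, sort $A$ and $B$ lexicographically, interpolate linearly, and apply the control of Step 3.

As an example, take $v=(1,0)$, $\omega=(0,6)\times(-1,2)$ and

$$x_1^0=(-1,0),\quad x_2^0=(-2,1),\quad x_1^1=(8,1),\quad x_2^1=(7,0).$$

Then $M_e=3$. With $T=7$ and $K=[1,5]\times[0,1]$, we find $(a_1,a_2)=(2,3)$ and $(b_1,b_2)=(4,5)$. One point must be added at $t=3$ and at $t=4$, and we choose $(1,0)$ both times. The agents move affinely between the following positions.

| $t$ | 0 | 2 | 3 | 4 | 5 | 7 |
|---|---|---|---|---|---|---|
| Agent 1 | $(-1,0)$ | $(1,0)$ | $(1,0)$ | $(1,0)$ | $(5,0)$ | $(7,0)$ |
| Agent 2 | $(-2,1)$ | $(0,1)$ | $(1,1)$ | $(5,1)$ | $(6,1)$ | $(8,1)$ |

Agent 1 ends at $x_2^1$ and agent 2 at $x_1^1$. The pairing of equal indices serves only to count the points in (2), and the actual assignment comes out of the motion.

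## References

Theorem numbers for [1] and [2] refer to the arXiv versions.

[1] M. Duprez, M. Morancey and F. Rossi, "Minimal time problem for discrete crowd models with a localized vector field," arXiv:1703.08049.

[2] M. Duprez, M. Morancey and F. Rossi, "Minimal time for the continuity equation controlled by a localized perturbation of the velocity vector field," *J. Differential Equations*, vol. 269, 2020; arXiv:1810.06001.

[3] R. Fox and L. Neuwirth, "The braid groups," *Math. Scand.*, vol. 10, pp. 119–126, 1962.

[4] A. Adler, M. de Berg, D. Halperin and K. Solovey, "Efficient multi-robot motion planning for unlabeled discs in simple polygons," arXiv:1312.1038.
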